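\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue!55!black,citecolor=blue!55!black]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Es}{\mathbf{S}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
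\newcommand{\An}{\mathit{An}}
\newcommand{\Pa}{\mathit{Pa}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\tikzset{
  vtx/.style={circle,draw,inner sep=1.2pt,minimum size=6mm,font=\footnotesize},
  dir/.style={-{Stealth[length=2mm]},thin},
  bid/.style={{Stealth[length=2mm]}-{Stealth[length=2mm]},dashed,thin,gray}
}

\title{On the rounds of interaction needed to estimate\\ a causal effect from partly parametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The nesting of sums and ratios in an identification formula suggests that a causal effect
has to be estimated in stages. We determine how many stages are necessary when every record stays
with its holder and each stage costs a round of communication, as in federated and locally private
estimation. We assume strong positivity, baseline covariates that may affect every variable, and
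parametric working models of size $d$, fitted by linear estimating equations, for a chosen family of
c-factors. For every diagram, identifiable query and such family we read off the graph a number
$\rho$, the level. If it is finite, $\rho$ rounds give accuracy $\varepsilon$ with
$d^{O(1)}/\varepsilon^2$ holders, each sending one private bit. With fewer than $\rho$ rounds, and for
the worst working models, every protocol needs $2^{\Omega(d)}$ holders or messages that leak
$\Omega(d)$ bits. When the family consists of all the identifiable c-factors within a set of
variables, the level is finite exactly when the query stays identifiable after the remaining
variables are confounded with one another, and it then exceeds the number of entangled calls of ID
on that graph by at most three. On a family of chains, every round remains necessary for a
polynomial sample size even with linear probability models.
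\end{abstract}

\section{Introduction}
\label{sec:intro}

Causal effects often have to be estimated from observational records that nobody is allowed to
collect in one place. A coordinator then sends questions to the holders of the records, receives
short or randomised answers, and may use these answers to prepare further questions. Each such
\emph{round} takes time and organisation, so that one would like to know, when a study is designed,
how many rounds it requires. If the causal assumptions are given by a diagram $G$, the ID algorithm
\citep{tianpearl2003,shpitserpearl2006,huangvaltorta2006} tells us whether the effect
$P(\Y\mid\hat{\X})$ is a function of the observational distribution, and which function it is. It
does not tell us in how many steps this function can be estimated.

Consider a treatment $X$, an outcome $Y$ and a long vector $B$ of covariates that affects both. The
weighting formula
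\begin{equation}\label{eq:ipw}
  P(y\mid\hat{x})=\E\,\frac{\mathbf{1}\{X=x,\ Y=y\}}{P(x\mid B)}
\end{equation}
leads to two rounds: the coordinator fits a parametric model of the denominator, and then asks for
the mean of the ratio. With hidden confounders, the denominator may itself have to be fitted on
reweighted data, as in the nested weighting estimator of \citet{bhattacharya2022}.
\citet{lodato2026} traced the nesting of an ID output to the \emph{tail} of the algorithm, in which
lines 7 and 2 alternate, and bounded its depth by means of the number of calls that are
\emph{entangled}. They also exhibited two graphs with the same tail, one of which gives a flat formula
and the other a deeply nested one. Their results concern the expression that ID writes, and leave
open whether this difference is felt by an estimator that ignores the expression altogether.

Work on federated and locally private causal inference has mostly designed protocols for particular
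estimands \citep{xiong2023,ohnishi2025}. \citet{vazquez2026} count the rounds used by several
weighting estimators, and the survey of \citet{guo2026} asks for a formal analysis of the trade-off
between communication and accuracy. Lower bounds on rounds are known for other tasks.
\citet{kasiviswanathan2011} separated two rounds from one by their masked parity problem,
\citet{joseph2020} separated consecutive numbers of rounds by pointer chasing, and
\citet{dagan2020} showed that interaction is needed to learn linear classifiers and linear models.
Each of these bounds treats a specific problem. We know of no result that determines the number of
rounds for a general causal query.

Here we determine it for every diagram and every identifiable query, in the setting of
\eqref{eq:ipw}: positivity is strong, the baseline covariates are arbitrary, and some c-factors of the
distribution have parametric working models while the others have none. The answer is a graphical
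quantity, the level, defined in Section~\ref{sec:level}. Section~\ref{sec:rounds} shows that this
many rounds suffice with polynomially many records, and that with fewer rounds, short or private
messages and the worst working models, exponentially many records are needed.
Section~\ref{sec:ent} bounds the level by the entanglement of ID, and Section~\ref{sec:linear} shows
that rounds cannot in general be saved even when the working models are linear. The proofs are
deferred to Appendix~\ref{app:proofs}.

\section{The level of a query}
\label{sec:level}

Let $G$ be an acyclic directed mixed graph on a set $\V$ of $p$ vertices, with a fixed topological
order. A \emph{causal model} has an independent hidden variable for each bidirected edge, and an
observed \emph{baseline} $B$, independent of the hidden variables, which is a parent of every vertex
and is not drawn. All state spaces are finite. A \emph{record} is a draw of $(B,\V)$ from the
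observational distribution $P$. We write $\Pa(\Tb)$ for the union of a set $\Tb\subseteq\V$ and its
parents in $G$, and $\av{h}$ for the mean of $h(B,\V)$ when $B$ has its true law and $\V$ is uniform
and independent of $B$. The \emph{c-components} of $\Tb$ are the components of the induced subgraph
$G[\Tb]$ under its bidirected edges, and $\Tb$ is \emph{connected} if it has exactly one.

The \emph{c-factor} $Q[\Tb]$ is the distribution of $\Tb$ given $B$ under an intervention on
$\V\setminus\Tb$, which we write as a density with respect to the uniform distribution. It has three
standard properties \citep{tianpearl2003}:
\begin{description}[nosep]
  \item[(Q1)] $Q[\Tb]$ depends only on $B$ and $\Pa(\Tb)$, and $\E_Ph=\av{Q[\V]\,h}$;
  \item[(Q2)] if $V$ is childless in $G[\Tb]$, the average of $Q[\Tb]$ over $V$ is
    $Q[\Tb\setminus\{V\}]$;
  \item[(Q3)] $Q[\Tb]$ is the product of the c-factors of the c-components of $\Tb$.
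\end{description}
The \emph{Tian factor} of a connected set $\Rb$ with last vertex $V$ is the conditional density
$q_{\Rb}=Q[\Rb]/Q[\Rb\setminus\{V\}]$ of $V$. Let $\Tb_{\le V}$ and $\Tb_{<V}$ be the prefixes of
$\Tb$ that end at $V$ and just before it, and $\Rb_V$ the c-component of $V$ in $\Tb_{\le V}$. If
$Q[\Tb]>0$, then (Q2) and (Q3) give, for each c-component $\Rb$ of $\Tb$,
\begin{equation}\label{eq:tian}
  q_{\Rb_V}=\frac{Q[\Tb_{\le V}]}{Q[\Tb_{<V}]},\qquad Q[\Rb]=\prod_{V\in\Rb}q_{\Rb_V}.
\end{equation}

Our target is the probability $\psi$ of an event $\Y\in E$ under an intervention $\X=x$. If $\X$ has
$N_{\X}$ configurations and $\Db=\An(\Y)_{G[\V\setminus\X]}$, then
\begin{equation}\label{eq:psi}
  \psi=N_{\X}\,\av{Q[\Db]\;\mathbf{1}\{\X=x,\ \Y\in E\}}.
\end{equation}
A connected set $\Rb$ is \emph{intrinsic} \citep{richardson2023} if there is no connected set
$\Hb\supsetneq\Rb$ such that every vertex of $\Hb\setminus\Rb$ has a child in $\Hb$. The query is
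identifiable if and only if all the c-components of $\Db$ are intrinsic
\citep{shpitserpearl2006,huangvaltorta2006}, and we assume this throughout.

\begin{definition}\label{def:plan}
A \emph{plan} is a family $\cM$ of intrinsic sets which, together with a set $\Rb$ whose last vertex
is $V$, contains the c-components of $\Rb\setminus\{V\}$.
\end{definition}

The plan lists the Tian factors for which the analyst has a parametric model. By \eqref{eq:tian},
the condition in the definition says that these factors make up whole c-factors. For instance, a
plan may contain all the terms that ID writes for one c-component of $G$, or only singletons $\{V\}$,
whose factors describe the response of $V$ to an intervention on its parents.

The coordinator can transform the distribution of the records in two ways. It can ignore a childless
vertex, as line~2 of ID does, which costs nothing. It can also divide by a c-factor, as line~7 in
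effect does, but only once this c-factor is known. Let $\cK$ be a family of intrinsic sets that is
\emph{hereditary}, meaning that it contains every intrinsic subset of each of its members. A set is
\emph{$\cK$-accessible} if it can be obtained from $\V$ by repeatedly deleting from the current set
$\Tb$ either a vertex that is childless in $G[\Tb]$ or a c-component of $\Tb$ that belongs to $\cK$.

\begin{lemma}[Hull Lemma]\label{lem:hull}
The c-components of a $\cK$-accessible set are intrinsic. Every set $\Es\subseteq\V$ has a smallest
$\cK$-accessible superset $\Hb$, its \emph{$\cK$-hull}, which is reached by performing, in any order
and as long as possible, deletions that avoid $\Es$. Every vertex of $\Hb\setminus\Es$ has a child in
$\Hb$, and no c-component of $\Hb$ that is disjoint from $\Es$ belongs to $\cK$.
\end{lemma}

\begin{definition}\label{def:level}
Let $\cK_0=\varnothing$, and let $\cK_{j+1}$ consist of the intrinsic subsets of those members of
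$\cM$ that are c-components of some $\cK_j$-accessible set. Let $\Es_j$ be the union of the
c-components of $\Db$ that are not in $\cK_j$. The \emph{level} of the query under the plan is
\[
  \rho=1+\min\{\,j\ge0:\ \Es_j\text{ is $\cK_j$-accessible}\,\},
\]
with $\rho=\infty$ if there is no such $j$.
\end{definition}

The families $\cK_j$ are hereditary and increase with $j$, and $\cK_j$ is meant to list the c-factors
known after $j$ rounds. By Lemma~\ref{lem:hull}, a member of $\cM$ is a c-component of an accessible
set exactly when it is a c-component of its own hull. The level is therefore computed in time
polynomial in $p$ and $|\cM|$.

\begin{example}\label{ex:front}
In the front-door graph $X\to Z\to Y$, $X\leftrightarrow Y$, the c-components of $\Db$ are $\{Z\}$
and $\{Y\}$. Under the plan $\{\{Z\}\}$ we have $\Es_1=\{Y\}$, which is reached by deleting $Z$ and
then $X$, and $\rho=2$. Under the plan $\{\{X\},\{X,Y\}\}$ we have $\Es_1=\{Z\}$, and again $\rho=2$.
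Under the plan $\{\{X\}\}$ the level is infinite.
\end{example}

\begin{example}\label{ex:tail}
Take the graphs of \citet[Example~3.5]{lodato2026} with $m$ pairs. Graph~(a) has the edges
$H_j\to Z_j\to Y$ and $H_j\leftrightarrow Y$ for $j\le m$, and $H_j\leftrightarrow H_{j+1}$ and
$H_j\leftrightarrow Z_{j+1}$ for $j<m$. Graph~(b) has in addition the edges $Z_j\to H_{j+1}$. Let the
$Z_j$ be the treatments and let the plan consist of the singletons $\{Z_j\}$. In both graphs
$\Db=\{Y\}$, and this set is accessible exactly when all the $\{Z_j\}$ are known, by deleting
$Z_1,H_1,Z_2,H_2,\dots$ in turn. In graph~(a) every set $\{H_j,Z_j\}$ is $\cK_0$-accessible, so that
$\rho=2$. In graph~(b), as long as $\{Z_j\}$ is unknown, the hull of $\{Z_{j+1}\}$ contains
$H_{j+1}$, $Z_j$ and $H_j$, and hence the edge $H_j\leftrightarrow Z_{j+1}$. The treatments thus become
known one at a time, and $\rho=m+1$.
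\end{example}

\section{Rounds of interaction}
\label{sec:rounds}

Definition~\ref{def:level} counts the steps of one particular strategy. To compare it with all
strategies, we first say what the analyst assumes and what the holders may send.

\subsection{Working models and protocols}

A causal model is \emph{$\Lambda$-regular} if $\Lambda^{-1}\le Q[\V]\le\Lambda$ and
$N_{\X}\le\Lambda$. For vertices with a fixed number of values, this is the usual requirement that
$P(\V\mid B)$ be bounded away from zero. It does not restrict the law of $B$.

\begin{definition}\label{def:working}
Let $\Rb\in\cM$ have last vertex $V$. A \emph{working model of size $d$} for $\Rb$ is a family of
conditional densities $q_\theta$ of $V$ given $B$ and $\Pa(\Rb)\setminus\{V\}$, indexed by a compact
subset of $[-1,1]^{d'}$ with $d'\le d$, together with a vector $\gamma$ and a positive semidefinite
matrix $\Gamma$ whose entries are functions of $B$ and $\Pa(\Rb)$ bounded by $d$, such that
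\begin{equation}\label{eq:working}
  |q_\theta-q_{\theta'}|\le d\,\|\theta-\theta'\|_2,\qquad
  \sum_{V}(\gamma-\Gamma\theta)\,q_\theta=0 .
\end{equation}
A causal model \emph{satisfies} it if $q_{\Rb}=q_\theta$ for some $\theta$ and
$\E_P\Gamma\succeq I/d$.
\end{definition}

These are the models that can be fitted by solving one well-conditioned linear system. They include
tables of conditional probabilities, and regressions in which the mean of $V$ is
$\theta^{\top}\phi$ for known features $\phi$, with $\gamma=V\phi$ and $\Gamma=\phi\phi^{\top}$. Since a
single fit then takes a single round, any further round is due to the causal structure.

Each of $n$ \emph{holders} has one record, drawn independently from $P$. In each \emph{round} of a
protocol, the coordinator uses the earlier messages, and randomness of its own, to assign a channel
$W(y\mid\text{record})$ to every holder. The holders then send their messages $y$ simultaneously. A
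holder may be questioned in several rounds, or stay silent. The protocol has \emph{leakage} $b$ if
every channel satisfies
\[
  \sum_y\ \max_{\text{record}}W(y\mid\text{record})\le2^{b},
\]
which bounds the maximal leakage of \citet{issa2020}. This holds if messages have $b$ bits. It also
holds, with $2^b=e^\beta$, for messages of any length that are \emph{$\beta$-private}, in the sense
that changing the record multiplies the probability of a message by at most $e^\beta$.

Given $\Lambda$ and a working model for each member of the plan, a protocol is
\emph{$\varepsilon$-accurate} if its output lies within $\varepsilon$ of $\psi$, with probability at
least $2/3$, in every $\Lambda$-regular causal model that satisfies the working models. The protocol
may depend on all these data, and its computing time is not limited.

\subsection{The number of rounds}

\begin{theorem}[Rounds from the graph]\label{thm:main}
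Fix a graph, an identifiable query and a plan, and let $\rho$ be the level.
\begin{enumerate}[label=(\roman*),nosep]
  \item If $\rho<\infty$, then for every $\Lambda$ there is a constant $C$ with the following
    property. For all state spaces, targets and working models of size $d$, and all
    $\varepsilon,\beta\in(0,1]$, some $\varepsilon$-accurate protocol has $\rho$ rounds and at most
    $Cd^{C}/(\beta\varepsilon)^{2}$ holders, each of which sends a single $\beta$-private bit.
  \item If $1\le r<\rho$, there are constants $\Lambda,\varepsilon,c>0$ with the following property.
    For every large $d$ there are a target and working models of size $d$, with four values for each
    vertex and a baseline of $O(d)$ bits, for which every $\varepsilon$-accurate protocol with $r$
    rounds and leakage $b$ has at least $2^{cd-rb}$ holders.
\end{enumerate}
\end{theorem}

On graph~(b) of Example~\ref{ex:tail}, for instance, passing from $m+1$ rounds to $m$ turns a
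polynomial worst-case sample size into an exponential one, whereas two rounds always suffice on
graph~(a). The dependence on $b$ is unavoidable, since with $O(d)$ bits the holders in (ii) can send
their records.

The protocol of (i) is nested weighting \citep{bhattacharya2022}, with each fit scheduled as early as
possible. The main content of the theorem is (ii), which says that no other use of the messages saves
a round in general. The reason is that \emph{a parameter that has not yet been learnt can act as a
hidden confounder}. If several c-factors depend on the same parity of the baseline, selected by an
unknown key, then questions prepared without the key see this parity as an unobserved common cause.
The hull of a set $\Rb$ then behaves like a hedge \citep{shpitserpearl2006}, and hides the c-factor
of $\Rb$, in which we store the next key. This extends the masked parity of
\citet{kasiviswanathan2011} from one key to a sequence of keys, placed so as to respect all the
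constraints of the graph and of the plan.

The next lemma isolates the part of this argument that concerns communication. It rests on the
Fourier bound for statistical queries of \citet{blum1994}. We write $\mu$ for the uniform
distribution on records, and $\nu(h)$ for the integral of $h$ against a measure $\nu$.

\begin{lemma}[Key Lemma]\label{lem:key}
Let $\theta_1,\dots,\theta_r$ be independent random keys. Suppose that they determine distributions
$P^{+},P^{-},P_1,\dots,P_r$ whose densities with respect to $\mu$ lie in $[\Lambda^{-1},\Lambda]$,
and that for every $j$:
\begin{enumerate}[label=(\alph*),nosep]
  \item $P_j$ depends only on $\theta_1,\dots,\theta_j$;
  \item the density of $P^{\pm}-P_j$ is a sum of at most $J$ terms $g\varphi$, each with an index
    $i\ge j$ such that $|g|\le J$, $g$ does not depend on $\theta_i$, and $\varphi$ is determined by
    $\theta_i$ and uniformly distributed on an orthonormal system of at least $M$ functions in
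    $L^2(\mu)$.
\end{enumerate}
Then for every protocol with $r$ rounds, $n$ holders and leakage $b$, there are values of the keys for
which its transcripts under $P^{+}$ and $P^{-}$ are within total variation distance
$2nrJ^2(\Lambda^22^b)^r/\sqrt M$.
\end{lemma}

\section{Entanglement and interaction}
\label{sec:ent}

A simple way to choose a plan is to choose a set $\Mb$ of modelled vertices and take all its
intrinsic subsets. The level can then be compared with a run of ID. Let $G^{+}$ be the graph obtained
from $G$ by joining every two vertices outside $\Mb$ by a bidirected edge.

By \citet[Theorem~2.4]{lodato2026}, a successful run of ID on $G^{+}$ has one trajectory for each
c-component $\Es$ of $G^{+}[\Db]$, which proceeds as follows. Its first call of line 6 or 7 has the
vertex set $\Tb_1=\An(\Es)_G$. The call with vertex set $\Tb_i$ retains the c-component $\Es_i^{+}$
of $G^{+}[\Tb_i]$ that contains $\Es$, and line~2 reduces it to
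$\Tb_{i+1}=\An(\Es)_{G[\Es_i^{+}]}$. The trajectory ends as soon as one of these sets equals $\Es$.
A call with $i\ge2$ is \emph{entangled} if some vertex of $\Es_{i-1}^{+}\setminus\Tb_i$ precedes the
last but one vertex of $\Tb_i$.\footnote{\citet{lodato2026} call such a call a round. We reserve that
word for communication.}

\begin{theorem}[Level and entanglement]\label{thm:ent}
For the plan of all the intrinsic subsets of $\Mb$, the following are equivalent:
\begin{enumerate}[label=(\roman*),nosep]
  \item the level is finite;
  \item the query is identifiable in $G^{+}$;
  \item for all $\Lambda$, $d$ and $\varepsilon$ there is an $n$ such that, for all state spaces,
    targets and working models of size $d$, some estimator that sees $n$ complete records is
    $\varepsilon$-accurate.
\end{enumerate}
In that case, let $e$ be the largest number of entangled calls on a trajectory of ID on $G^{+}$, in
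any topological order. Then $\rho\le e+3$, and $\rho\le e+2$ if no c-component of $G[\Db]$ lies in
$\Mb$.
\end{theorem}

For these plans, therefore, whatever can be estimated uniformly from pooled data can also be
estimated from private bits, and the price is interaction. The failure of (iii) is the curse of
dimensionality that \citet{robinsritov1997} found for \eqref{eq:ipw} when neither the treatment nor
the outcome is modelled. The bound $e+2$ is attained by graph~(b) of Example~\ref{ex:tail}, where
$e=m-1$. A long tail without entanglement never requires more than three rounds.

\section{Linear working models}
\label{sec:linear}

The working models in Theorem~\ref{thm:main}(ii) are built from parities, and a given family of
working models may allow fewer rounds than the level. One may thus suspect that the need for many
rounds disappears for ordinary models. The chain of Figure~\ref{fig:chain} shows that it does not. Its
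edges are $H_j\to Z_j\to Z_{j+1}$ and $H_j\leftrightarrow Z_{j+1}$ for $j\le m$, where $Z_{m+1}=Y$.
The baseline is constant, $H_j\in\{\pm1\}^d$, and the outcome and the treatments $Z_1,\dots,Z_m$ are
signs. Each treatment has the linear probability model
\begin{equation}\label{eq:linear}
  Q[\{Z_j\}]=1+Z_j\,\theta^{\top}H_j,\qquad\|\theta\|_1\le\tfrac12,
\end{equation}
with a parameter of its own, $\gamma=Z_jH_j$ and $\Gamma=H_jH_j^{\top}$.

\begin{figure}[!ht]\centering
\begin{tikzpicture}[x=1cm,y=1cm]
\foreach \i/\x in {1/0,2/2.2,3/4.4}{
  \node[vtx] (h\i) at (\x,1.4) {$H_\i$};
  \node[vtx] (z\i) at (\x,0) {$Z_\i$};
  \draw[dir] (h\i) -- (z\i);
}
\node[vtx] (y) at (6.6,0) {$Y$};
\draw[dir] (z1) -- (z2); \draw[dir] (z2) -- (z3); \draw[dir] (z3) -- (y);
\draw[bid] (h1) -- (z2); \draw[bid] (h2) -- (z3); \draw[bid] (h3) -- (y);
\end{tikzpicture}
\caption{The chain of Theorem~\ref{thm:linear} for $m=3$.}
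\label{fig:chain}
\end{figure}

\begin{theorem}[Linear models]\label{thm:linear}
Consider the chain with the working models \eqref{eq:linear}, $\Lambda=2^{m+1}$ and the event $Y=1$.
With $m+1$ rounds, $O(d^{C}/\varepsilon^2)$ holders sending one bit each suffice, where $C$ depends
on $m$. On the other hand, for every $a$ there are $\varepsilon,c>0$ such that, for all large $d$,
every $\varepsilon$-accurate protocol with $m$ rounds and leakage $b$ has at least $c\,d^{a}2^{-mb}$
holders.
\end{theorem}

With $m$ rounds and bounded leakage, no sample size polynomial in $d$ and $1/\varepsilon$ is thus
sufficient. The proof matches moments, in the spirit of \citet{dagan2020}. It uses the fact that a
linear propensity vanishes at a point outside the range of the data. To statistics of low degree this
looks like a failure of positivity, behind which the next parameter can be hidden.

\section{Conclusion}
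\label{sec:concl}

We asked whether the nesting of an identification formula is felt by every estimator. When records
are distributed, positivity is strong and only some c-factors are modelled, there is a number of
successive steps that no protocol with short or private messages can reduce, for the worst working
models, without an exponential loss. This number is the level (Theorem~\ref{thm:main}). For plans
given by a set of vertices it is controlled by the entanglement of the tail, whatever its length
(Theorem~\ref{thm:ent}), and arbitrarily many rounds can be necessary already for linear models
(Theorem~\ref{thm:linear}). Since the level is computed from the graph, plans can be compared by
their number of rounds before any holder is contacted.

Our constants depend on the graph, and we have not tried to make them small. We have not determined
the number of rounds for linear working models on a general graph, nor treated analysts who model a
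Tian factor without modelling the earlier factors of its c-factor.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:hull}]
The c-components of $\V$ are intrinsic, and deleting a c-component leaves the others unchanged.
Suppose that the c-components of $\Tb$ are intrinsic and that $V$ is childless in $G[\Tb]$. Let $\Rb$
be a c-component of $\Tb\setminus\{V\}$, contained in the c-component $\Cb$ of $\Tb$, and let
$\Hb\supseteq\Rb$ be a connected set in which every vertex outside $\Rb$ has a child. Then
$\Hb\cup\Cb$ is connected and each of its vertices outside $\Cb$ has a child in it, so that
$\Hb\subseteq\Cb$. As $V$ has no child in $\Tb$, it is not in $\Hb$. Hence $\Hb$ is a connected subset
of $\Tb\setminus\{V\}$, and $\Hb=\Rb$. This proves the first claim.

Now let $\Hb$ be a set at which the deletions that avoid $\Es$ stop. It has the last two properties of
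the statement, since otherwise a further deletion would be possible. Consider any sequence of
deletions that avoids $\Es$, and suppose that its current set contains $\Hb$. A childless vert, being
outside $\Es$, is not in $\Hb$. If a deleted c-component $\Cb\in\cK$ met $\Hb$, it would contain a
c-component of $\Hb$, which would be disjoint from $\Es$ and would belong to $\cK$ by heredity. Every
set of the sequence therefore contains $\Hb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The letter $C$ denotes constants that depend only on $G$ and $\Lambda$.

\emph{Bounds.} Let $\Rb\subsetneq\Tb$ with $\Rb$ intrinsic. Either some vertex of $\Tb\setminus\Rb$ is
childless in $G[\Tb]$, and (Q2) removes it, or $\Tb$ is not connected, and \eqref{eq:tian} gives the
c-factor of the c-component that contains $\Rb$. Thus $Q[\Rb]$ is obtained from $Q[\Tb]$ by a bounded
number of averages, products and ratios. On functions bounded above and away from zero, these
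operations preserve such bounds and are Lipschitz in the supremum norm, with constants independent of
the state spaces. In particular, the c-factors of intrinsic and of accessible sets, and the Tian
factors of intrinsic sets, lie in $[1/C,C]$. We clip all their estimates to this range.

\emph{Weighting.} Let $\Tb$ be reached by deleting the childless vertices of a set $\Ub$ and the
c-components $\Cb_1,\dots,\Cb_l$, in some order. For every $h$ that does not depend on $\Ub$,
\begin{equation}\label{eq:weight}
  \av{Q[\Tb]\,h}=\E_P\,\frac{h}{Q[\Cb_1]\cdots Q[\Cb_l]} .
\end{equation}
This follows by induction on the number of deletions. The deletion of a childless vertex leaves the
left side unchanged, by (Q2). For the deletion of a c-component $\Cb$ we apply the inductive hypothesis
to $h/Q[\Cb]$, which is allowed because no vertex deleted earlier as childless lies in $\Pa(\Cb)$. For
the same reason $Q[\Tb]$ does not depend on $\Ub$, so that a general $h$ can be replaced on the left by
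its average over $\Ub$.

\emph{One round.} Suppose that the c-factors of $\cK_j$ have been estimated within $\Delta_j$ in the
supremum norm, with $\Delta_0=0$, and that the means requested by the coordinator are returned within
$\tau$. Let $\Rb\in\cM$ be a c-component of a $\cK_j$-accessible set $\Tb$, and let $V\in\Rb$. By
Definition~\ref{def:plan}, $\Rb_V\in\cM$; let $\theta$, $\gamma$ and $\Gamma$ belong to its working
model. The function $\gamma-\Gamma\theta$ involves no vertex after $V$, and $Q[\Tb_{<V}]$ does not
involve $V$. Hence (Q2), \eqref{eq:tian} and \eqref{eq:working} give
\[
  \av{Q[\Tb](\gamma-\Gamma\theta)}=\av{Q[\Tb_{<V}]\,q_\theta\,(\gamma-\Gamma\theta)}=0 .
\]
Moreover $\av{Q[\Tb]\,\Gamma}\succeq I/(Cd)$, because $Q[\Tb]\ge Q[\V]/C$ and $\Gamma\succeq0$. In round
$j+1$ the coordinator requests the entries of $\av{Q[\Tb]\,\gamma}$ and $\av{Q[\Tb]\,\Gamma}$ through
\eqref{eq:weight}, with the estimated weights, and obtains them within $Cd(\Delta_j+\tau)$. It solves
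the linear system and takes a nearest point of the parameter set. If $d^3(\Delta_j+\tau)$ is below a
small constant, this gives $\theta$ within $Cd^4(\Delta_j+\tau)$. Doing so for all $\Rb$ and $V$ at
once, and using \eqref{eq:tian}, \eqref{eq:working} and the first step, it estimates the c-factors of
$\cK_{j+1}$ within $\Delta_{j+1}\le Cd^5(\Delta_j+\tau)$.

\emph{The last round.} For $j=\rho-1$, the factor $Q[\Db]$ is the product of $Q[\Es_j]$ and of
c-factors of $\cK_j$, and $\Es_j$ is accessible. By \eqref{eq:psi} and \eqref{eq:weight}, one more mean
gives $\psi$ within $C(\Delta_j+\tau)$. It suffices to take $\tau=\varepsilon/(Cd^{C})$.

At most $Cd^2$ means are requested, each of a function $h$ bounded by $L=Cd$. For each of them we use
fresh holders, who send a random sign of mean $\beta h/(3L)$, which is $\beta$-private. By Chebyshev's
inequality, $Cd^4/(\beta\tau)^2$ holders per mean make all the errors at most $\tau$ with probability
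$2/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $P$ be $P^{+}$ or $P^{-}$. For a fixed function $h$ with $|h|\le1$ and a term $g\varphi$ as in (b),
Bessel's inequality bounds the mean of $\mu(hg\varphi)^2$ over $\theta_i$ by $J^2/M$. Therefore
\begin{equation}\label{eq:bessel}
  \E\bigl[\,|(P-P_j)(h)|\ \big|\ \theta_1,\dots,\theta_{j-1}\bigr]\le J^2/\sqrt M .
\end{equation}
Write each channel as $W(y\mid\cdot)=w_yh_y$, with $\max h_y=1$ and $\sum_yw_y\le2^b$. For a given
holder, let $\ell$ be the product of the functions $h_y$ of its past messages. Given the transcript
before round $j$, the records are independent, and this holder sends $y$ with probability
$w_yP(\ell h_y)/P(\ell)$.

Define a \emph{reference transcript} by using $P_j$ in place of $P$ in this expression, in round $j$.
It is the same for $P^{+}$ and $P^{-}$, and by (a) its part before round $j$ is independent of
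$\theta_j,\dots,\theta_r$, jointly with the earlier keys. Given that part, the total variation distance
between the two laws of the next message of our holder is at most
\[
  \frac{1}{P_j(\ell)}\sum_yw_y\,|(P-P_j)(\ell h_y)| .
\]
By \eqref{eq:bessel}, its conditional mean is at most $\Lambda2^bJ^2/(\mu(\ell)\sqrt M)$. In one round
of the reference transcript, the mean of $1/\mu(\ell)$ grows by a factor of at most $\Lambda^22^b$,
since
\[
  \sum_y\frac{w_yP_j(\ell h_y)}{P_j(\ell)}\cdot\frac1{\mu(\ell h_y)}\le\frac{\Lambda^22^b}{\mu(\ell)},
\]
where the sum is over messages of positive probability. Initially $\ell=1$. Couple the true and the
reference transcripts until they first differ, and sum over holders and rounds. Their distance,
averaged over the keys, is at most $nrJ^2(\Lambda^22^b)^r/\sqrt M$, and the triangle inequality
concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
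The value of a vertex $V$ is a pair of signs $(\sigma_V,\sigma'_V)$, and we write
$\sigma_{\Tb}=\prod_{V\in\Tb}\sigma_V$. The first signs will not depend on the second ones, which we
ignore until Step~5.

\emph{Step 1: pieces.} We use a parity construction of the kind employed by \citet{shpitserpearl2006}
and \citet{evans2018}. A \emph{piece} consists of a connected set $\Cb$, a coefficient
$a(B)\in[-1,1]$ and, for each $V\in\Cb$, a sign $\chi_V$ equal to $\sigma_V$ times the first signs of
some parents of $V$. Its \emph{value} is $4^{-|\Cb|}a\prod_{V\in\Cb}\chi_V$. Suppose that for each value
of $B$ we have a list of pieces, at most two of which contain any given vertex. We claim that there is
a causal model in which
\begin{equation}\label{eq:pieces}
  Q[\Tb]=\sum_{\mathcal F}\ \prod_{\text{pieces in }\mathcal F}\text{value},
\end{equation}
where $\mathcal F$ ranges over the sets of pairwise disjoint pieces contained in $\Tb$.

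For each piece, choose a rooted spanning tree of bidirected edges, and add a new independent uniform
sign to the hidden variable of each of its edges. Give $\sigma_V$ the density
$1+\frac14\sum\chi_Vu_V$, where the sum is over the pieces that contain $V$, and $u_V$ is the product
of the hidden signs of the piece on the edges at $V$, multiplied by $a$ if $V$ is the root. This is a
conditional density with values in $[\frac12,\frac32]$. In the expansion of the product over $V\in\Tb$,
each vertex selects the constant or one piece. A term survives the average over the hidden signs
exactly when each piece is selected by all its vertices or by none, which proves \eqref{eq:pieces}.

If $\Hb$ is a hull of $\Es$, let each vertex of $\Hb\setminus\Es$ pick a child in $\Hb$
(Lemma~\ref{lem:hull}), and let $\chi_V$ be $\sigma_V$ times the first signs of the vertices that picked
$V$. We call these the \emph{signs of the hull}. They satisfy $\prod_{V\in\Hb}\chi_V=\sigma_{\Es}$.

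\emph{Step 2: keys and masks.} The keys $\theta_1,\dots,\theta_r$ are independent and uniform on
$\{\pm1\}^k\setminus\{(1,\dots,1)\}$. The baseline consists of a \emph{stratum}, an index
$t\in\{1,\dots,k\}$ and blocks $w_1,\dots,w_{2p}\in\{0,1\}^k$. It is uniform, except for a modification
in Step~4. There is one stratum $(\Rb,i)$ for each $\Rb\in\cM$ and $i\le r$ with $\Rb\notin\cK_{i-1}$,
and one \emph{final} stratum. The \emph{masks} of a key $\theta$ are
\[
  \xi_l(\theta)=\prod_{s:\,w_l(s)=1}\theta(s),\qquad l=1,\dots,2p .
\]
For a fixed key and uniform blocks they are independent uniform signs. For a fixed nonempty set $L$,
the products $\prod_{l\in L}\xi_l(\theta)$ are orthonormal as $\theta$ varies. A term of an expansion is
\emph{masked} if it carries such a product, after the squares of masks have been cancelled.

\emph{Step 3: the strata $(\Rb,i)$.} If $i=1$, put $\Hb=\Rb$, and otherwise let $\Hb$ be the
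$\cK_{i-2}$-hull of $\Rb$. Place a piece on $\Rb$, with $\chi_V=\sigma_V$ and coefficient
$4^{-|\Hb\setminus\Rb|}\theta_i(t)$. Its value is $v=4^{-|\Hb|}\theta_i(t)\,\sigma_{\Rb}$. For $i=1$ there
is no other piece.

For $i\ge2$, let $\Cb_0,\dots,\Cb_h$ be the c-components of $\Hb$, with $\Rb\subseteq\Cb_0$. Then
$\Cb_0\neq\Rb$, since otherwise $\Rb$ would belong to $\cK_{i-1}$. Place a piece on each $\Cb_l$, with
the signs of the hull. Its coefficient is $\xi_l(\theta_{i-1})$ for $l\ge1$, and
$-\theta_i(t)\prod_{l=1}^h\xi_l(\theta_{i-1})$ for $\Cb_0$. If $v_0,\dots,v_h$ are the values of these
pieces, \eqref{eq:pieces} reads
\[
  Q[\V]=(1+v+v_0)(1+v_1)\cdots(1+v_h).
\]
The only unmasked terms are $1$, $v$ and $v_0v_1\cdots v_h=-v$. Thus $Q[\V]-1$ is a sum of terms masked
by $\theta_{i-1}$.

\emph{Step 4: the final stratum.} Let $\Es=\Es_{r-1}$, and let $\Hb$ be its $\cK_{r-1}$-hull. Since
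$r<\rho$, we have $\Hb\neq\Es$, and $\Es\neq\varnothing$ because the empty set is accessible. No
c-component of $\Hb$ lies in $\cK_{r-1}$. For those disjoint from $\Es$ this is Lemma~\ref{lem:hull}, and
each of the others contains a c-component of $\Es$, which is intrinsic and not in $\cK_{r-1}$. It follows
that $\Hb\not\subseteq\Db$. Otherwise the c-component in $\Hb$ of a vertex of $\Hb\setminus\Es$ would be
contained in a c-component of $\Db$ belonging to $\cK_{r-1}$, and would itself belong to $\cK_{r-1}$.

Place a piece on each c-component of $\Es$, with $\chi_V=\sigma_V$, and one on each c-component of $\Hb$,
with the signs of the hull. The coefficients of these pieces are distinct masks of $\theta_r$. Let
$\Xi_{\Es}$ and $\Xi_{\Hb}$ be the products of the masks of the two groups. We define two models, which
differ only in that, on the final stratum, the blocks have the densities
\begin{equation}\label{eq:tilt}
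  1\pm\tfrac14\bigl(4^{-|\Hb\setminus\Es|}\,\Xi_{\Es}-\Xi_{\Hb}\bigr).
\end{equation}
The terms of $Q[\V]$ that carry exactly $\Xi_{\Es}$ and exactly $\Xi_{\Hb}$ are
$4^{-|\Es|}\sigma_{\Es}\Xi_{\Es}$ and $4^{-|\Hb|}\sigma_{\Es}\Xi_{\Hb}$. In the product of $Q[\V]$ and
\eqref{eq:tilt} their unmasked contributions cancel, so that this product is $1$ plus terms masked by
$\theta_r$. In $Q[\Db]$ the first term is present and the second is not, as $\Hb\not\subseteq\Db$. Under
the intervention, the mean of $\sigma_{\Es}$ on the final stratum is therefore $\pm4^{-|\Hb|-1}$.

\emph{Step 5: the outcome.} Let each vertex of $\Db\setminus\Y$ pick a child in $\Db$. For $V\in\Db$, let
$\sigma'_V$ be the product of an independent sign of mean $\frac12$, of the second signs of the vertices
that picked $V$ and, if $V\in\Es$, of $\sigma_V$. The other second signs are uniform. This multiplies the
density of each vertex by a factor in $[\frac12,\frac32]$ that involves neither keys nor hidden
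variables. Every vertex of $\Db$ passes its signs on to exactly one outcome, so that, under the
intervention, the mean of $\prod_{V\in\Y}\sigma'_V$ is $2^{-|\Db|}$ times that of $\sigma_{\Es}$. Let $E$
be the event that this product equals $1$, and let $x$ be arbitrary. The two models agree outside the
final stratum. Their values of $\psi$ thus differ by a positive constant, independent of $k$ and of the
keys, and we let $\varepsilon$ be a third of it. Both models are $\Lambda$-regular with
$\Lambda=4^{p+1}$.

\emph{Step 6: the working models.} Whenever the coefficient of a piece involves $\theta_i$, its set is
intrinsic and not in $\cK_{i-1}$. In the final stratum this was checked in Step~4. In a stratum $(\Rb,i)$
it holds for $\Rb$ by assumption, for $\Cb_0\supseteq\Rb$ by heredity, and for the other $\Cb_l$, which
involve only $\theta_{i-1}$, by Lemma~\ref{lem:hull}. By heredity and \eqref{eq:pieces}, the Tian factor
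of a set $\Rb\in\cM$ therefore depends only on the keys $\theta_i$ with $\Rb\notin\cK_{i-1}$. We take the
list of these keys as the parameter of the working model of $\Rb$, and the resulting Tian factors as its
densities.

Each of these keys has a stratum $(\Rb,i)$, on which the only piece inside $\Rb$ is $\Rb$ itself. There
the mean of $\sigma_{\Rb}$ under $q_{\Rb}$ is $4^{-|\Hb|}\theta_i(t)$, with $\Hb$ as in Step~3, whatever
the values of the conditioning variables. Let $\Gamma$ be diagonal, its entry for $(i,t)$ being the
indicator of the stratum $(\Rb,i)$ and the index $t$, and let the corresponding entry of $\gamma$ be this
indicator times $4^{|\Hb|}\sigma_{\Rb}$. Then the equation in \eqref{eq:working} holds. The Lipschitz
bound holds because the densities are bounded and distinct parameters are at distance at least $2$.
Finally $\E_P\Gamma\succeq I/(Ck)$, with $C$ independent of $k$. The working models thus have size $d$,
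and both causal models satisfy them, if $k=\lfloor d/C\rfloor$ for a large enough $C$.

\emph{Step 7: conclusion.} Let $P^{\pm}$ be the two observational distributions. Let $P_j$ agree with
them on the strata $(\Rb,i)$ with $i\le j$. On the other strata, let it have uniform blocks and first
signs, and second signs as in Step~5. Then $P_j$ involves only $\theta_1,\dots,\theta_j$. By Steps 3 and
4, the density of $P^{\pm}-P_j$ is a sum of a bounded number of bounded terms. Each is masked by a key
$\theta_i$ with $i\ge j$ and does not otherwise depend on this key. Lemma~\ref{lem:key} applies with
$M=2^k-1$. An $\varepsilon$-accurate protocol has transcripts at distance at least $1/3$ under $P^{+}$
and $P^{-}$, for all keys. Hence $n$ is at least a constant times $2^{k/2-rb}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ent}]
The c-components of $G^{+}[\Tb]$ are the c-components of $G[\Tb]$ that lie in $\Mb$, which we call
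\emph{modelled}, together with the union of all the others, if there are any.

\emph{(i) implies (ii).} An accessible set is reached by deleting childless vertices and modelled
c-components. By (Q2) and \eqref{eq:tian}, its c-factor is therefore identifiable in $G^{+}$. The same
holds for its modelled c-components and for their intrinsic subsets, because $G$ and $G^{+}$ agree on
$\Mb$. For $j=\rho-1$, the factor $Q[\Db]$ is, also in $G^{+}$, the product of $Q[\Es_j]$ and of c-factors
of $\cK_j$. It is thus identifiable.

\emph{(ii) implies (i), with the bounds.} The plan, and hence the level, does not depend on the order.
Fix a trajectory, with c-component $\Es$, and let $e_i$ be the number of entangled calls among its first
$i$ calls of line 6 or 7. As long as $\Es_i^{+}\not\subseteq\Mb$, the other c-components of
$G^{+}[\Tb_i]$ are modelled. We prove by induction on $i$ that they belong to $\cK_{e_i+1}$, so that
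$\Es_i^{+}$ and $\Tb_{i+1}$ are $\cK_{e_i+1}$-accessible.

All the sets $\Tb_i$ have the same last vertex, the last vertex of $\Es$. Call a prefix \emph{proper} if it
omits this vertex. If $i\ge2$ and the $i$th call is not entangled, a proper prefix of $\Tb_i$ is a prefix of
$\Es_{i-1}^{+}$, and so it is the intersection of $\Es_{i-1}^{+}$ with a proper prefix of $\Tb_{i-1}$. As
$\Es_{i-1}^{+}$ is a c-component of $G^{+}[\Tb_{i-1}]$, the c-components in $G^{+}$ of the former prefix are
c-components of the latter.

Now let $\Rb\neq\Es_i^{+}$ be a c-component of $G^{+}[\Tb_i]$, and let $u\le i$ be the last index that is
entangled or equal to $1$. The set $\Rb$ is a c-component of the longest proper prefix of $\Tb_i$, and hence,
by the previous paragraph, of a prefix of $\Tb_u$. The set $\Tb_u$ is $\cK_{e_u}$-accessible: for $u=1$ it is
ancestral, and otherwise $e_u=e_{u-1}+1$ and the inductive hypothesis applies. Its prefixes are accessible
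too. Hence $\Rb\in\cK_{e_u+1}=\cK_{e_i+1}$, as claimed.

If $\Es\not\subseteq\Mb$, this covers the whole trajectory, and $\Es$ is $\cK_{e+1}$-accessible. If
$\Es\subseteq\Mb$, we follow the trajectory until $\Es_i^{+}\subseteq\Mb$ or $\Tb_i=\Es$. Then $\Es$ lies in a
modelled c-component of a $\cK_{e+1}$-accessible set, so that $\Es\in\cK_{e+2}$. Consequently $\Es_{e+2}$ is
empty or is the one c-component of $G^{+}[\Db]$ that is not modelled. It is accessible, and $\rho\le e+3$. If
no c-component of $\Db$ is modelled, the same holds for $\Es_{e+1}$.

\emph{(i) implies (iii)} by Theorem~\ref{thm:main}(i), since the estimator can simulate the holders.

\emph{(iii) implies (i).} Suppose that $\rho=\infty$, and let $\cK$ be the final value of the families
$\cK_j$. Every modelled c-component of a $\cK$-accessible set belongs to $\cK$. We repeat the construction in
the proof of Theorem~\ref{thm:main}(ii), with $\cK$-hulls and a single key.

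Suppose first that every modelled c-component of $\Db$ is in $\cK$. We use only the final stratum, with $\Es$
the final value of $\Es_j$. No piece lies inside $\Mb$, so that the Tian factors of the plan do not depend on
the key and need no parameter.

Suppose instead that some modelled c-component $\Es$ of $\Db$ is not in $\cK$. We use one stratum for each
$\Rb\in\cM\setminus\cK$, built as in Step~3 for $i\ge2$, and no final stratum. We replace $\theta_i(t)$ by
$+1$ in one model and by $-1$ in the other. No c-component of the hull $\Hb$ of $\Rb$ is in $\cK$, so that none
lies inside $\Mb$. This sign is therefore the only parameter, and it enters only the factors of
$\cM\setminus\cK$, to which Step~6 applies. On the stratum of $\Rb$, the average of $Q[\Db]$ over the blocks is
\[
  1\pm4^{-|\Hb|}\sigma_{\Rb}\bigl(\mathbf{1}\{\Rb\subseteq\Db\}-\mathbf{1}\{\Hb\subseteq\Db\}\bigr).
\]
The mean of $\sigma_{\Es}$ under the intervention thus vanishes unless $\Rb=\Es$. For $\Rb=\Es$ it is
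$\pm4^{-|\Hb|}$, because the connected set $\Cb_0\supsetneq\Es$ is not contained in $\Db$.

In both cases, Step~5 gives two values of $\psi$ that differ and depend neither on $k$ nor on the key. The size
of the working models is independent of $k$, and the densities of $P^{+}$ and $P^{-}$ have the same unmasked
part. Fix $n$ and let $k\to\infty$. With probability tending to one, the $2pn$ blocks of $n$ records are
linearly independent modulo~$2$. For such blocks, the masks of a key uniform on $\{\pm1\}^k$ are independent
uniform signs, and the excluded key has probability $2^{-k}$. The joint densities of $n$ records are bounded
independently of $k$, so that the two laws of the sample, averaged over the key, have a distance that tends to
zero. Hence (iii) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Once $Z_1,H_1,\dots,Z_j,H_j$ have been deleted in turn, $\{Z_{j+1}\}$ is a c-component. Hence
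$\{Z_j\}\in\cK_j$ and $\rho\le m+1$, and the first claim follows from Theorem~\ref{thm:main}(i).

For the second, fix a positive odd integer $t\ge2a$, and let $\tau$ be the mean of $2t$ independent uniform
signs. Its law is symmetric and has $2t+1$ atoms. Let $\omega$ be its monic orthogonal polynomial of degree
$t$, which is an odd function. Given $\lambda_j>0$, let $\eta_j$ be the polynomial of degree at most $2t$ such
that
\begin{equation}\label{eq:repro}
  \E\,[\eta_j(\tau)f(\tau)]=f(-1/\lambda_j)\qquad\text{for every polynomial $f$ of degree at most $2t$.}
\end{equation}
In particular $\E\,\eta_j(\tau)=1$.

The keys $\theta_1,\dots,\theta_m$ are independent uniform lists of $2t$ distinct coordinates in
$\{1,\dots,d\}$. Let $u_j$ be $Z_j$ times the mean of the coordinates of $H_j$ listed by $\theta_j$. Let $H_j$
be uniform and equal to the hidden variable of the edge $H_j\leftrightarrow Z_{j+1}$, so that $Z_{j+1}$ may
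depend on it. We give $Z_1,\dots,Z_m,Y$ the conditional densities $F_1=1+\lambda_1u_1$,
\[
  F_{j+1}=1+\eta_j(u_j)\,\lambda_{j+1}u_{j+1}
    +\bigl(1-\eta_j(u_j)\bigr)\frac{\omega(u_{j+1})}{\omega(1/\lambda_{j+1})}\quad(1\le j<m),
\]
and $F_{m+1}=1\pm\lambda_{m+1}Y\eta_m(u_m)$. These are normalised, since $F_j-1$ is odd in $Z_j$. We choose
$\lambda_1,\dots,\lambda_{m+1}\le\frac12$ in turn, so small that every $F_j$ lies in $[\frac12,\frac32]$. This
choice does not depend on $d$. Averaging over the hidden variables gives $Q[\{Z_j\}]=1+\lambda_ju_j$, which has
the form \eqref{eq:linear}, and $\psi=(1\pm\lambda_{m+1})/2$. Moreover $\E_P\Gamma=I$. We put
$\varepsilon=\lambda_{m+1}/3$.

For $j\le m$, the function $F_j$ is a polynomial of degree at most $t$ in $u_j$, and it vanishes at
$u_j=-1/\lambda_j$ whatever the value of $u_{j-1}$. By \eqref{eq:repro}, $F_j\eta_j(u_j)$ is orthogonal, as a
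function of $H_j$, to the polynomials in $u_j$ of degree less than $t$. The same is true of $\omega(u_j)$. Both
are symmetric functions of the listed coordinates, and the elementary symmetric polynomial of degree $l$ in
these coordinates is, for fixed $Z_j$, a polynomial of degree $l$ in $u_j$. Both are therefore combinations of
products of at least $t$ distinct listed coordinates. The coefficients are bounded independently of $d$ and do
not involve $\theta_j$. For a fixed set of positions in the list, and $d\ge4t$, the corresponding product is
uniformly distributed on an orthonormal system of at least $\binom dt$ functions.

Let $P_j$ have the density $F_1\cdots F_j$, which involves only $\theta_1,\dots,\theta_j$. The density of
$P^{\pm}-P_j$ is
\[
  \sum_{i=j}^{m}F_1\cdots F_i\,(F_{i+1}-1).
\]
The $i$th summand is $F_i\eta_i(u_i)$ times a bounded function that does not involve $\theta_i$, plus, for
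$i<m$, $\omega(u_{i+1})$ times a bounded function that does not involve $\theta_{i+1}$. Lemma~\ref{lem:key} thus
applies with $r=m$, $M=\binom dt$ and $J$ independent of $d$. It gives $n\ge c\,d^{t/2}2^{-mb}$ for every
$\varepsilon$-accurate protocol.
\end{proof}

\setlength{\bibsep}{3pt plus 1pt}
\begin{thebibliography}{99}

\bibitem[Bhattacharya et~al.(2022)]{bhattacharya2022}
R.~Bhattacharya, R.~Nabi and I.~Shpitser. Semiparametric inference for causal effects in graphical
models with hidden variables. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Blum et~al.(1994)]{blum1994}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and
characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem[Dagan and Feldman(2020)]{dagan2020}
Y.~Dagan and V.~Feldman. Interaction is necessary for distributed learning with privacy or
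communication constraints. In \emph{STOC}, 2020.

\bibitem[Evans(2018)]{evans2018}
R.~J. Evans. Margins of discrete Bayesian networks. \emph{Annals of Statistics}, 46, 2018.

\bibitem[Guo et~al.(2026)]{guo2026}
X.~Guo, Y.~Wang, G.~Xiang, X.~Tang, K.~Yu, H.~Yu and Q.~Yang. A survey on federated causal discovery
and inference. arXiv:2606.23741, 2026.

\bibitem[Huang and Valtorta(2006)]{huangvaltorta2006}
Y.~Huang and M.~Valtorta. Pearl's calculus of intervention is complete. In \emph{UAI}, 2006.

\bibitem[Issa et~al.(2020)]{issa2020}
I.~Issa, A.~B. Wagner and S.~Kamath. An operational approach to information leakage. \emph{IEEE
Transactions on Information Theory}, 66, 2020.

\bibitem[Joseph et~al.(2020)]{joseph2020}
M.~Joseph, J.~Mao and A.~Roth. Exponential separations in local differential privacy. In
\emph{SODA}, 2020.

\bibitem[Kasiviswanathan et~al.(2011)]{kasiviswanathan2011}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova and A.~Smith. What can we learn
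privately? \emph{SIAM Journal on Computing}, 40, 2011.

\bibitem[Lodato et~al.(2026)]{lodato2026}
I.~Lodato, S.~Hiranandani and A.~V. Iyer. On the trajectories of the ID algorithm.
arXiv:2611.25877, 2026.

\bibitem[Ohnishi and Awan(2025)]{ohnishi2025}
Y.~Ohnishi and J.~Awan. Locally private causal inference for randomized experiments. \emph{Journal
of Machine Learning Research}, 26, 2025.

\bibitem[Richardson et~al.(2023)]{richardson2023}
T.~S. Richardson, R.~J. Evans, J.~M. Robins and I.~Shpitser. Nested Markov properties for acyclic
directed mixed graphs. \emph{Annals of Statistics}, 51, 2023.

\bibitem[Robins and Ritov(1997)]{robinsritov1997}
J.~M. Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for
semi-parametric models. \emph{Statistics in Medicine}, 16, 1997.

\bibitem[Shpitser and Pearl(2006)]{shpitserpearl2006}
I.~Shpitser and J.~Pearl. Identification of joint interventional distributions in recursive
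semi-Markovian causal models. In \emph{AAAI}, 2006.

\bibitem[Tian and Pearl(2003)]{tianpearl2003}
J.~Tian and J.~Pearl. On the identification of causal effects. Technical Report R-290-L, UCLA, 2003.

\bibitem[Vazquez et~al.(2026)]{vazquez2026}
J.~E. Vazquez, Y.~Shen, J.~Akulian, C.~Hochberg, T.~J. Iwashyna, E.~A. Stuart and J.~Tong. Federated
learning with incomplete data: when to use complete cases and when to weight. arXiv:2605.20125, 2026.

\bibitem[Xiong et~al.(2023)]{xiong2023}
R.~Xiong, A.~Koenecke, M.~Powell, Z.~Shen, J.~T. Vogelstein and S.~Athey. Federated causal inference
in heterogeneous observational data. \emph{Statistics in Medicine}, 42, 2023.

\end{thebibliography}

\end{document}
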